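\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rmax}{\R_{\max}}
\newcommand{\Rbar}{\overline{\R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}

\title{Controlled Invariance in Max-plus Linear Systems:\\
Feasibility under Arbitrary Actuation, Near-Cubic Time\\
under Full Actuation with Precedence Semimodules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zorzenon and Raisch classified the behavior of Katz's fixed-point algorithm on real vectors, assuming a fully actuated max-plus linear system and precedence constraints on pairs of consecutive states. We consider an arbitrary system and an arbitrary finite set of max-plus linear inequalities on such pairs. We characterize when the maximal controlled invariant subsemimodule contains a real vector, and when the algorithm eliminates all real vectors in finitely many steps. Both properties can be decided in pseudo-polynomial time for integer data, and in strongly polynomial time if the number of state components and inequalities violating the two assumptions is fixed. Under the original assumptions, with $n$ states, we compute the whole subsemimodule and decide convergence in $O(n^3\log n)$ operations, and we show that the worst-case number of iterations on consistent instances is $(1/4+o(1))n^2$.
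\end{abstract}

\noindent\emph{Keywords:} Max-plus algebra, controlled invariance, periodic graphs, mean-payoff games

\section{Introduction}

In the geometric approach to control, a specification is a set $\K$ of admissible states, and the central object is the largest subset $\K^*$ in which the input can keep the state forever \cite{wonham}. For max-plus linear systems, Katz \cite{katz} approximates $\K^*$ by a decreasing sequence $\phi^k(\K)$ and proves finite convergence for integer semimodules of finite volume. In general the sequence can decrease forever. Computing its terms may then never reveal whether the specification can be met with real, that is finite, event times.

Zorzenon and Raisch \cite{zr} settled this question for fully actuated systems with $n$ states, subject to precedence constraints on pairs of consecutive states. They distinguish three cases: $\K^*$ contains a real vector; real vectors disappear from $\phi^k(\K)$ only in the limit; or they disappear after finitely many steps. In the first case, the sequence converges within $n^2-1$ steps. Their tests take time $O(n^5)$ for the first case and $O(n^9)$ for the third. A footnote in \cite{zrinf} lowers the latter bound to $O(n^7)$.

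This paper improves their result in two directions.
\begin{itemize}
\item \emph{Both assumptions are removed from the classification} (Theorem~\ref{th:main}). For any system and any finitely generated specification, with real data, the three cases are characterized by a finite sequence of eigenproblems. They can be told apart in pseudo-polynomial time for integer data. They can be told apart in strongly polynomial time if the number $d$ of state components and inequalities violating the assumptions is fixed. Under the exponential time hypothesis, the degree of this polynomial cannot be $o(d)$.
\item \emph{In the setting of \cite{zr}, the bounds become nearly optimal} (Theorem~\ref{th:main2}). The classification and the computation of $\K^*$ take $O(\log n)$ Kleene stars, hence time $O(n^3\log n)$, while one star is unavoidable. In the first case, $n^2/4+2n^{3/2}$ steps suffice, and the constant $1/4$ is best possible.
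\end{itemize}
For $d>0$ we do not compute all of $\K^*$. Moreover, finite convergence in the first case does not extend: it fails already for $d=1$.

The main step is to prove that, whenever a real infinite trajectory exists, there is one in which every event occurs periodically, each with its own period. For precedence constraints alone, this is due to Munier Kordon \cite{munier}. The new difficulty is that the term attaining a maximum can vary with time. Gon\c{c}alves, Maia and Hardouin \cite{gmh} used a two-sided eigenproblem to solve a class of steady-state regulation problems, and Gaubert and Sergeev \cite{gs} solved such eigenproblems in pseudo-polynomial time through the correspondence with mean-payoff games \cite{agg}. We treat each individual eigenproblem in their way. Our near-cubic algorithm uses the doubling idea of logarithmic reduction for Markov chains \cite{lr}; see \cite{bradford} for a related result on unweighted reachability.

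Section~\ref{se:2} collects the results that we use. Section~\ref{se:3} characterizes the existence of real trajectories, and Section~\ref{se:4} derives the consequences for controlled invariance. Section~\ref{se:5} contains two examples, and Section~\ref{se:6} concludes.

\subsection*{Notation}
We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, $[n]=\{1,\dots,n\}$, $\Rmax=\R\cup\{-\infty\}$ and $\Rbar=\Rmax\cup\{+\infty\}$. The support of a vector is the set of indices of its entries different from $-\infty$. For a sequence of vectors $x(k)$, the stacked vector $(x(k),x(k+1))$ is denoted by $\bar x(k)$.

\section{Preliminaries}\label{se:2}

\subsection{Max-plus algebra}

On $\Rbar$, let $a\oplus b=\max\{a,b\}$ and $a\otimes b=a+b$, where $-\infty$ is absorbing for $\otimes$. Products involving a matrix are max-plus products; all other arithmetic is standard. The zero and identity matrices are $\E$ and $E$. The graph $\G(M)$ of a square matrix $M$ has an arc $j\to i$ of weight $M_{ij}$ whenever $M_{ij}\neq-\infty$. The Kleene star $M^*=\bigoplus_{k\ge0}M^k$ contains the supremal weights of paths, and $x\ge Mx$ is equivalent to $x=M^*x$ \cite{bcoq}. The star of a matrix in $\Rbar^{n\times n}$, including its infinite entries, can be computed in $O(n^3)$ operations \cite{lehmann}.

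A semimodule is a subset of $\Rmax^n$ closed under max-plus linear combinations. Every finitely generated semimodule is the solution set of a finite system $Fx\le Gx$ \cite{gk}.

\subsection{Precedence constraints and graphs}

Consider a condition on pairs of vectors. A \emph{solution of length} $T\in\N\cup\{\infty\}$ is a sequence $x(1),x(2),\dots$ of $T$ vectors such that $\bar x(k)$ satisfies the condition for $1\le k<T$. The condition is \emph{consistent} if it has a real solution of infinite length, and \emph{weakly consistent} if it has real solutions of every finite length.

Precedence constraints are conditions of the form
\begin{equation}\label{eq:prec}
\bar x(k)\ge H\bar x(k),\qquad H=\begin{bmatrix}C&L\\R&C\end{bmatrix},\qquad L,C,R\in\Rmax^{n\times n}.
\end{equation}
Their graph $\G_\infty$ has a node $(i,h)$ for each $i\in[n]$ and each \emph{level} $h\in\N_0$, representing $x_i(h+1)$. Its arcs are $(j,h)\to(i,h)$, $(j,h)\to(i,h+1)$ and $(j,h+1)\to(i,h)$, of weights $C_{ij}$, $R_{ij}$ and $L_{ij}$, whenever these differ from $-\infty$.

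An \emph{excursion} is a path, possibly empty, from level $0$ to level $0$. Its \emph{height} is the largest level it visits. Let $(\Pi_k)_{ij}$ be the supremal weight of the excursions from $(j,0)$ to $(i,0)$ of height at most $k$, and let $\Pi=\sup_k\Pi_k$. Cutting excursions at level $0$ gives
\begin{equation}\label{eq:Pi}
\Pi_0=C^*,\qquad \Pi_{k+1}=(L\Pi_kR\oplus C)^*,\qquad \Pi=(L\Pi R\oplus C)^*.
\end{equation}

\begin{thm}[\cite{zbr,zrinf}]\label{th:known}
System \eqref{eq:prec} is consistent if and only if $\Pi_{n^2+1}=\Pi_{n^2}\in\Rmax^{n\times n}$. It is weakly consistent if and only if $\G_\infty$ has no circuit of positive weight.
\end{thm}

\subsection{Mean-payoff games}

A game is a finite directed graph with real arc weights, in which every node has an outgoing arc and belongs to one of two players, Min and Max. A strategy of a player deletes all but one outgoing arc at each node of that player. We use positional determinacy in the following form.

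\begin{thm}[\cite{em,gkk,zp}]\label{th:game}
Either Min has a strategy after which all circuits have negative weight, or Max has a strategy after which, from some node, no circuit of negative weight is reachable. For integer weights, the valid alternative and a strategy can be found in time polynomial in the size of the graph and in the largest absolute value of a weight.
\end{thm}

\section{Problem statement and solution}\label{se:3}

\subsection{The problem}

Let $A\in\Rmax^{n\times n}$, $B\in\Rmax^{n\times m}$ and $F,G\in\Rmax^{p\times 2n}$ be arbitrary. We want to decide the consistency and the weak consistency of
\begin{equation}\label{eq:sys}
(\exists u(k)\in\Rmax^m)\quad x(k+1)=Ax(k)\oplus Bu(k),\qquad F\bar x(k)\le G\bar x(k).
\end{equation}
Component $i$ is \emph{directly actuated} if some column of $B$ has its only finite entry in row $i$. The \emph{defect} $d$ of \eqref{eq:sys} is the number of components that are not directly actuated, plus the number of rows of $G$ with more than one finite entry. In \cite{zr}, $B$ and $G$ are identity matrices, so $d=0$, and \eqref{eq:sys} reduces to \eqref{eq:prec} by absorbing $A$ into $R$.

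Let $W$ be the maximum of $1$ and the absolute values of the finite entries of $A,B,F,G$. Set
\[
N=n+m,\qquad \omega=2NW+1,\qquad D=2N\omega .
\]

\subsection{Equivalent formulation}

Let $z(k)=(x(k),u(k))$, and let $\Sigma$ be the system of inequalities
\[
F\bar x(k)\le G\bar x(k),\qquad Ax(k)\oplus Bu(k)\le x(k+1),\qquad x_i(k+1)\le (Ax(k)\oplus Bu(k))_i,
\]
where $i$ ranges over the components that are not directly actuated. The real solutions of \eqref{eq:sys} are exactly the $x$-parts of the real solutions of $\Sigma$. In one direction, replace the inputs equal to $-\infty$ by sufficiently negative numbers. In the other, raise the private input of each directly actuated component until equality holds.

Both sides of each row of $\Sigma$ are maxima of \emph{terms} $c+z_j(k+t)$ with $c\in\R$ and $t\in\{0,1\}$. We delete the rows whose left side is empty. A remaining row with empty right side has no real solution, and we replace it by $z_1(k)\le z_1(k)-1$.

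A \emph{selection} of $\Sigma$ is a system obtained by keeping one term on the right side of each row, the same for all $k$. Its solutions also solve $\Sigma$. There are at most $(2N)^d$ selections.

Treating the terms on the left separately, we can also write $\Sigma$ as a set of \emph{clauses}
\begin{equation}\label{eq:clause}
z_i(k+s)\le\max_{(c,j,t)}\bigl(c+z_j(k+t)\bigr),\qquad s,t\in\{0,1\},\quad |c|\le 2W.
\end{equation}
We call $i$ the \emph{head} of the clause. The term $(c,j,t)$ has \emph{shift} $\tau=t-s$ and, for $\lambda\in\R$, \emph{$\lambda$-weight} $c+\tau\lambda$.

For nonempty $I\subseteq[N]$, let $\Sigma_I$ consist of the clauses all of whose variables have indices in $I$. Solutions of $\Sigma$ restrict to solutions of $\Sigma_I$. A \emph{mode} of $\Sigma_I$ with \emph{rate} $\lambda\in\R$ is a vector $v\in\Rmax^I$ with nonempty support such that $z_i(k)=v_i+k\lambda$ solves $\Sigma_I$. Let $\Lambda(I)$ be the set of all rates of modes of $\Sigma_I$.

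A \emph{policy} of $\Sigma_I$ chooses, for each $i\in I$, one clause of $\Sigma_I$ with head $i$. Its graph has an arc $i\to j$ for each term $(c,j,t)$ of that clause. The next lemma is an instance of the correspondence in \cite{agg}.

\begin{lem}\label{le:alt}
We have $\lambda\notin\Lambda(I)$ if and only if, for some policy of $\Sigma_I$, all circuits have negative $\lambda$-weight. In particular, $\Lambda(I)$ is closed. For integer data, its boundary points belong to
\[
\Gamma=\{a/b\mid a\in\mathbb Z,\ |a|\le\omega,\ b\in[N]\}.
\]
\end{lem}
\begin{proof}
Let $v$ be a mode with rate $\lambda$. In any policy, each $i$ in the support of $v$ has an arc with $v_i\le c+\tau\lambda+v_j$. Following such arcs, we find a circuit of nonnegative $\lambda$-weight.

Conversely, suppose that no policy has only negative circuits. If some $i\in I$ heads no clause of $\Sigma_I$, any vector with support $\{i\}$ is a mode. Otherwise, consider the game in which Min moves from $i$ to a clause with head $i$, with weight $0$, and Max moves from there along a term, with its $\lambda$-weight. The second alternative of Theorem~\ref{th:game} holds; fix the corresponding strategy and node. If $i$ is reachable from that node, let $v_i$ be the least weight of a possibly empty path starting at $i$. Otherwise, let $v_i=-\infty$. Then $v$ is a mode with rate $\lambda$.

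Thus $\R\setminus\Lambda(I)$ is a finite union of open intervals. Their finite endpoints have the form $-c/\tau$, where $c$ and $\tau\ne0$ are the total constant and shift of an elementary circuit.
\end{proof}

\subsection{Growth rates of solutions}

The following maximum principle shows that a solution cannot grow for long at a rate outside $\Lambda(I)$. In this subsection, $z$ is a real solution of $\Sigma_I$ of length $T$, and $f(k)=\max_{i\in I}z_i(k)$.

\begin{lem}\label{le:max}
Let $|\lambda|\le\omega$ and $0<\delta\le1$. Suppose that all circuits of some policy of $\Sigma_I$ have mean $\lambda$-weight at most $-\delta$. Then there is a sequence $\tilde f$ with $f-D\le\tilde f\le f$ whose increments $\Delta(k)=\tilde f(k+1)-\tilde f(k)$ have the following properties:
\begin{enumerate}
\item[(a)] if $1<k<T$ and $\Delta(k-1)>\lambda-\delta$, then $\Delta(k)\ge\lambda+\delta$;
\item[(b)] if $\lambda=-\omega$, then $\Delta(k)\ge\lambda+\delta$ for $N<k<T$;
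\item[(c)] if $\lambda=\omega$, then $\Delta(k)\le\lambda-\delta$ for $1\le k<T-N$.
\end{enumerate}
\end{lem}
\begin{proof}
Give each arc of the policy the weight $c+\tau\lambda+\delta$, which is at most $2\omega$. No circuit is then positive. Let $w_i$ be the largest weight of a possibly empty path starting at $i$. We have $0\le w_i\le D$, and $w_i\ge c+\tau\lambda+\delta+w_j$ for each arc. Define
\[
y_i(k)=z_i(k)-w_i-k\lambda,\qquad g(k)=\max_{i\in I}y_i(k),\qquad \tilde f(k)=g(k)+k\lambda .
\]
For $1<k<T$, the clause chosen for $i$ applies with $z_i(k)$ on its left side. Hence some arc $i\to j$ satisfies $z_i(k)\le c+z_j(k+\tau)$, and therefore
\begin{equation}\label{eq:succ}
y_i(k)+\delta\le y_j(k+\tau).
\end{equation}
Fix one such arc and call $(j,k+\tau)$ the successor of $(i,k)$.

If $i$ attains $g(k)$, then \eqref{eq:succ} forces $\tau\neq0$. So $g(k)+\delta\le\max\{g(k-1),g(k+1)\}$, which is (a).

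Let $\lambda=-\omega$. An elementary circuit with negative total shift would have $\lambda$-weight at least $\omega-2NW>0$. So every circuit has nonnegative shift, and every path has shift at least $1-N$. For $N<k<T$, start from a pair $(i,k)$ attaining $g(k)$, and follow successors while the time index is at most $k$. The index remains at least $k+1-N>1$, so successors exist. By \eqref{eq:succ}, no pair is repeated. We therefore reach index $k+1$, and $g(k+1)\ge g(k)+\delta$. This is (b).

For $\lambda=\omega$, every path has shift at most $N-1$. Start from a pair attaining $g(k+1)$. The index never exceeds $k+N<T$, so in the same way we reach index $k$. Thus $g(k)\ge g(k+1)+\delta$, which is (c).
\end{proof}

\begin{lem}\label{le:rate}
Let $T=\infty$ and $\mu=\limsup_k f(k)/k\in\Rbar$. Then $\bar\mu(I)=\max\{-\omega,\min\{\omega,\mu\}\}$ belongs to $\Lambda(I)$.
\end{lem}
\begin{proof}
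Otherwise, by Lemma~\ref{le:alt}, Lemma~\ref{le:max} applies to $\lambda=\bar\mu(I)$ with some $\delta$. By (a), either $\Delta(k)\le\lambda-\delta$ for all $k$, or $\Delta(k)\ge\lambda+\delta$ for all large $k$. In the first case $\mu<\lambda$, so $\lambda=-\omega$, contradicting (b). In the second case $\mu>\lambda$, so $\lambda=\omega$, contradicting (c).
\end{proof}

\begin{lem}\label{le:short}
If $\Lambda(I)\cap[-\omega,\omega]=\emptyset$, the lengths of the real solutions of $\Sigma_I$ are bounded. For integer data, they are $O(N^7W^2)$.
\end{lem}
\begin{proof}
Let $-\gamma(\lambda)$ be the minimum, over policies, of the largest mean $\lambda$-weight of an elementary circuit. The function $\gamma$ is continuous and piecewise affine. By Lemma~\ref{le:alt}, its minimum $\gamma_0$ on $[-\omega,\omega]$ is positive. So Lemma~\ref{le:max} applies to every $\lambda\in[-\omega,\omega]$ with the same $\delta=\min\{1,\gamma_0\}$.

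Take a real solution of finite length $T$, and let $\ell=\lceil 2D/\delta\rceil>N$. For $1\le q\le T/\ell-2$, put
\[
\sigma_q=\frac{f((q+1)\ell)-f(q\ell)}{\ell}.
\]
For every $\lambda$, the average of $\Delta(k)$ over the block $q\ell\le k<(q+1)\ell$ differs from $\sigma_q$ by at most $D/\ell\le\delta/2$. Hence (b) and (c) give $\sigma_q\in[-\omega,\omega]$.

Now take $\lambda=\sigma_q$. Some increment in block $q$ exceeds $\lambda-\delta$, so by (a) all later increments are at least $\lambda+\delta$. Thus $\sigma_{q+1}\ge\sigma_q+\delta/2$ whenever both are defined. There are consequently at most $4\omega/\delta+1$ blocks, and $T=O(\omega D/\delta^2)$.

For integer data, it remains to show $\gamma_0\ge1/(2N^2)$. If the minimum is attained at $\pm\omega$, it is a positive fraction with denominator at most $N$. Otherwise it is attained at a breakpoint $\lambda$. There, two elementary circuits with lengths $\ell_e$, constants $c_e$ and shifts $\tau_e$ satisfy $c_e+\tau_e\lambda=-\ell_e\gamma_0$ for $e=1,2$, with $\tau_1/\ell_1\neq\tau_2/\ell_2$. Then $\gamma_0=(c_1\tau_2-c_2\tau_1)/(\ell_2\tau_1-\ell_1\tau_2)$, and the denominator has absolute value at most $2N^2$.
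\end{proof}

\subsection{Optimal excursions}

Selections are systems of precedence constraints, so we now return to \eqref{eq:prec}. Let
\[
\kappa_n=\min\bigl\{n^2-1,\ \lfloor n^2/4+2n^{3/2}\rfloor\bigr\}.
\]

\begin{lem}\label{le:height}
If $\Pi_{ij}<+\infty$, then $\Pi_{ij}=(\Pi_{\kappa_n})_{ij}$.
\end{lem}
\begin{proof}
Take any excursion from $(j,0)$ to $(i,0)$. Among the excursions with the same endpoints and at least the same weight, choose $\rho$ with the fewest arcs and, subject to this, with the least sum of the levels of the tails of its arcs. We show that its height $\theta$ is at most $\kappa_n$.

Fix a visit to level $\theta$, the peak. For $0\le h\le\theta$, mark the last visit $(a_h,h)$ to level $h$ up to the peak, and the first visit $(b_h,h)$ from the peak on. Between these two marks, $\rho$ stays at levels $\ge h$.

\emph{The pairs $(a_h,b_h)$ are distinct.} This is the usual pumping argument. Suppose that the pairs at $h<h'$ agree. The segments from $(a_h,h)$ to $(a_{h'},h')$ and from $(b_{h'},h')$ to $(b_h,h)$ can then both be repeated any equal number of times, including zero, with the part between them translated accordingly. Their total weight is nonpositive because $\Pi_{ij}<+\infty$. Deleting them contradicts the choice of $\rho$. Hence $\theta\le n^2-1$.

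\emph{If $a_e=b_h=b_{h'}$ with $e\le h<h'$, then $h'-h>e$.} Suppose not. Let $\alpha$ be the segment from $(a_e,e)$ to $(b_{h'},h')$, and let $\beta$ be the following segment, ending at $(b_h,h)$. They stay at levels $\ge e$ and $\ge h$, respectively. Traverse $\beta$ first and $\alpha$ second. This lowers $\beta$ by $h'-e>0$ and $\alpha$ by $h'-h>0$, and both stay at levels $\ge e+h-h'\ge0$. Endpoints, weight and length are unchanged, contradicting the choice of $\rho$. Symmetrically, the claim holds with $a$ and $b$ exchanged.

Let $t=\lceil n^{3/2}\rceil$. We may assume $\theta\ge t$. For an index $v$ occurring among the $a_h,b_h$ with $h\ge t$, let $e\ge t$ be the lowest level of such an occurrence. Call $v$ ascending if $v=a_e$, and descending otherwise. For ascending $v$, the levels $h\ge t$ with $b_h=v$ are more than $t$ apart, so there are at most $\theta/t$ of them. The same holds for descending $v$ and the levels $h\ge t$ with $a_h=v$. At each remaining level $h\ge t$, $a_h$ is ascending and $b_h$ is descending, and there are at most $n^2/4$ such pairs. Therefore
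\[
\theta\le(t-1)+n\theta/t+n^2/4\le 2n^{3/2}+n^2/4.\qedhere
\]
\end{proof}

\begin{lem}\label{le:fast}
The matrix $\Pi$, including its infinite entries, can be computed with $O(\log n)$ Kleene stars of order at most $3n$, hence in strongly polynomial time $O(n^3\log n)$. System \eqref{eq:prec} is consistent if and only if no entry of $\Pi$ is $+\infty$, and weakly consistent if and only if no diagonal entry is.
\end{lem}
\begin{proof}
For $k\in\N$, let $Y_k\in\Rbar^{2n\times2n}$ contain the supremal weights of the paths within levels $0,\dots,k$ whose endpoints are at level $0$ or $k$. Then $Y_1=H^*$, and the upper left block of $Y_k$ is $\Pi_k$. A path within levels $0,\dots,k+l$ splits at its visits to level $k$ into paths of the two strips. So $Y_{k+l}$ is obtained as follows. Place $Y_k$ on the first two and $Y_l$ on the last two of three groups of $n$ indices, combining them by $\oplus$ on the overlap. Take the star, and delete the middle group. By doubling, $\Pi_k$ costs $O(\log(k+1))$ stars. This also works if $C$ has entries $+\infty$.

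To locate the infinite entries of $\Pi$, let $\nu=n^2$. Define $C'_{ij}=+\infty$ if $(\Pi_{\nu+1})_{ij}>(\Pi_\nu)_{ij}$, and $C'_{ij}=(\Pi_\nu)_{ij}$ otherwise. Lemma~\ref{le:height} gives $C\le\Pi_\nu\le C'\le\Pi$. Put $\Pi'_{-1}=\E$ and $\Pi'_k=(L\Pi'_{k-1}R\oplus C')^*$. By \eqref{eq:Pi} and induction, $\Pi_k\le\Pi'_k\le\Pi$.

We claim that, for $k\ge0$, each entry of $\Pi'_k$ is either $+\infty$ or equal to the corresponding entry of $\Pi_\nu$. Note that $\Pi'_k\ge C'\ge\Pi_\nu$. Suppose $(\Pi'_k)_{ij}<+\infty$. In the expansion of this entry, no product different from $-\infty$ has a factor $+\infty$. By induction, the entry is thus at most that of $(L\Pi_\nu R\oplus\Pi_\nu)^*=\Pi_{\nu+1}$. The latter equals $(\Pi_\nu)_{ij}$, because $C'_{ij}<+\infty$. This proves the claim.

Each entry of the nondecreasing sequence $\Pi'_0,\Pi'_1,\dots$ therefore changes at most once, and the sequence is constant as soon as two consecutive terms agree. Hence $\Pi=\Pi'_\nu$, which we again compute by doubling. Every finite supremum computed is attained by an elementary path or circuit in a strip with $O(n^3)$ nodes. So all numbers involved are sums of polynomially many input entries.

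The criterion for consistency follows from Theorem~\ref{th:known} and Lemma~\ref{le:height}. Finally, $\Pi_{ii}=+\infty$ if and only if a positive circuit passes through $(i,0)$, and every circuit can be translated so that its lowest level is $0$.
\end{proof}

\subsection{The solution}

A \emph{chain} is a sequence $v^1,\dots,v^r$ in which $v^q$ is a mode of $\Sigma_{I_q}$ with rate $\lambda_q\in[-\omega,\omega]$ and support $S_q$, where
\[
I_1=[N],\qquad I_{q+1}=I_q\setminus S_q,\qquad I_{r+1}=\emptyset .
\]
The chain is \emph{ordered} if $\lambda_1\ge\dots\ge\lambda_r$.

\begin{thm}\label{th:sol}
The following statements hold for system \eqref{eq:sys}.
\begin{enumerate}
\item Weak consistency is equivalent to the existence of a chain, and to the weak consistency of some selection.
\item Consistency is equivalent to the existence of an ordered chain, and to the consistency of some selection. It implies the existence of a real solution of the form $x_i(k)=a_i+k\eta_i$.
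\item For fixed $d$, both properties can be decided in strongly polynomial time $O(pn+N^{d+3}\log N)$. For integer data and any $d$, they can be decided in time polynomial in $N$, $p$ and $W$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{From solutions to chains.} If $\Sigma$ is weakly consistent, then by Lemma~\ref{le:short} each $\Lambda(I)$ meets $[-\omega,\omega]$. Choosing at each stage any mode with rate
\begin{equation}\label{eq:g1}
\lambda_q=\max\bigl(\Lambda(I_q)\cap[-\omega,\omega]\bigr)
\end{equation}
gives a chain. If $\Sigma$ has a real infinite solution, set $\lambda_0=\omega$ and choose instead any mode with rate
\begin{equation}\label{eq:g2}
\lambda_q=\max\bigl(\Lambda(I_q)\cap[-\omega,\lambda_{q-1}]\bigr).
\end{equation}
We check by induction that this set contains the number $\bar\mu(I_q)$ of Lemma~\ref{le:rate}. This is clear for $q=1$. For $q>1$, the inclusion $I_q\subseteq I_{q-1}$ gives $\bar\mu(I_q)\le\bar\mu(I_{q-1})\le\lambda_{q-1}$. So the procedure yields an ordered chain.

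\emph{From chains to solutions.} Given a chain and $M>0$, define
\[
z_i(k)=v^q_i+k\lambda_q-qM\qquad(i\in S_q).
\]
Consider a row of $\Sigma$, and let $q$ be the least index such that a variable of $S_q$ occurs on its right side. Among the right-hand terms with variables in $S_q$, select one that is largest along $z$. This choice depends on neither $k$ nor $M$. Take a term on the left side, with variable in $S_{q'}$.
\begin{itemize}
\item If $q'\le q$, the corresponding clause belongs to $\Sigma_{I_{q'}}$ and is satisfied by the mode $v^{q'}$. Its right side must then contain a variable of $S_{q'}$. So $q'=q$, and the selected term is at least the left term.
\item If $q'>q$, the selected term minus the left term is $(q'-q)M+k(\lambda_q-\lambda_{q'})$ plus a constant independent of $k$ and $M$. On any given finite horizon, this is nonnegative for large $M$. If the chain is ordered, a single $M$ works for all $k$.
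\end{itemize}
Thus the selection is weakly consistent, and for an ordered chain it has an infinite solution of the stated form. Since solutions of a selection solve $\Sigma$, statements 1 and 2 follow.

\emph{Complexity.} A selection has the form \eqref{eq:prec} in dimension $N$, except that its two diagonal blocks may differ. Replacing both by their maximum affects neither property, as one sees by discarding the first and, if there is one, the last vector of a solution. We merge the rows with one right-hand term once, and apply Lemma~\ref{le:fast} to each of the at most $(2N)^d$ selections.

For integer data, run the procedures \eqref{eq:g1} and \eqref{eq:g2}. By the above, each succeeds exactly when the corresponding property holds. Every $\lambda_q$ is $\omega$, or $\lambda_{q-1}$, or a boundary point of $\Lambda(I_q)$, so it lies in $\Gamma$. Hence it suffices to solve $O(N|\Gamma|)=O(N^3W)$ of the games of Lemma~\ref{le:alt}. After multiplication by the denominator of $\lambda$, their weights are integers of absolute value at most $2\omega$, and Theorem~\ref{th:game} applies.
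\end{proof}

The dependence on $d$ is essentially unavoidable. In the $r$-SUM problem, one is given $r$ lists of $\ell$ nonnegative integers $e_{ij}$ and a target $b\in\N_0$, and must pick one number from each list so that the sum is $b$. Unless the exponential time hypothesis fails, this cannot be decided in time $\ell^{o(r)}$, even for numbers with $O(r\log\ell)$ bits \cite{pw}.

\begin{prop}
An instance of $r$-SUM can be transformed in polynomial time into a system \eqref{eq:sys} with $G=E$, $N=O(r\ell)$ and $d=4r$, which is consistent if the instance is solvable and not weakly consistent otherwise. Hence, under the exponential time hypothesis, the exponent $d+3$ in Theorem~\ref{th:sol} cannot be replaced by $o(d)$.
\end{prop}
\begin{proof}
Let $X_1,\dots,X_r\subset\N_0$ be sets of $\ell$ elements, and let $\Theta_i=\sum_{l>i}\max X_l$. Assume that distinct elements of $X_i$ differ by more than $6\Theta_i$. Introduce components $x_0,\xi_i,\zeta_i$ with $\xi_1(k)\le x_0(k+1)$ and $\zeta_1(k+1)\le x_0(k)$. For $i\in[r]$, require at each time $k$
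\begin{align*}
x_0-\Theta_i\le\xi_{i+1}&\le\max_{a\in X_i}\min\{\xi_i-a,\ \zeta_i+a+2\Theta_i\},\\
x_0-\Theta_i\le\zeta_{i+1}&\le\max_{a\in X_i}\min\{\zeta_i+a,\ \xi_i-a+2\Theta_i\}.
\end{align*}
Represent each minimum by a new component bounded above by both arguments. Represent each maximum at time $k$ by the value at time $k+1$ of a new component without input, through its row of $A$. All other components are directly actuated, with rows of $A$ equal to $-\infty$. The remaining inequalities are precedence constraints.

Consider a mode with rate $\lambda$, and denote its entries by the names of the components. If $x_0=-\infty$, all entries are $-\infty$. So we may normalize $x_0=0$, which gives $\xi_1\le\lambda$ and $\zeta_1\le-\lambda$. Suppose that $\xi_i+\zeta_i\le0$, and let $a,a'$ attain the two maxima. Adding $\xi_i-a\ge-\Theta_i$ and $\zeta_i+a'\ge-\Theta_i$ gives $a-a'\le2\Theta_i$. The other two arguments give $a'-a\le6\Theta_i$. Thus $a=a'=:a_i$, so $\xi_{i+1}\le\xi_i-a_i$ and $\zeta_{i+1}\le\zeta_i+a_i$, and the induction continues. Since $\Theta_r=0$, we obtain $\lambda=\sum_ia_i$. Conversely, for any $a_i\in X_i$, the values $x_0=0$ and $\xi_i=-\zeta_i=\sum_{l\ge i}a_l$ extend to a real mode with rate $\sum_i a_i$.

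Now take two copies of this construction sharing $x_0$, and let $M=20(\ell+b+r\max e_{ij})$. The first copy uses $X_i=\{jM^{r+1-i}+e_{ij}\mid j\in[\ell]\}$. The second uses $X_i=\{jM^{r+1-i}\mid j\in[\ell]\}$, with $b$ added to each element of $X_1$. The separation assumption holds because $\Theta_i\le2\ell M^{r-i}+r\max e_{ij}$. A solution of the instance gives a common rate, hence a real infinite trajectory. Conversely, weak consistency gives a mode by Theorem~\ref{th:sol}, and reducing its rate modulo $M$ gives a solution of the instance.
\end{proof}

\section{Geometric approach interpretation}\label{se:4}

\subsection{Controlled invariant semimodules}

As in \cite{zr}, we take pairs of consecutive states as the new state, with the dynamics $(x,x')\mapsto(x',u')$ for a free input $u'\in\Rmax^n$. Plant and constraints are both encoded in the semimodule
\begin{equation}\label{eq:K}
\K=\{\bar x=(x,x')\in\Rmax^{2n}\mid F\bar x\le G\bar x,\ (\exists u\in\Rmax^m)\ x'=Ax\oplus Bu\}.
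\end{equation}
Every finitely generated subsemimodule of $\Rmax^{2n}$ arises in this way, already for $A=\E$ and $B=E$. Katz's map becomes
\[
\phi(\mathcal X)=\{(x,x')\in\mathcal X\mid(\exists u'\in\Rmax^n)\ (x',u')\in\mathcal X\}.
\]
By induction, $\phi^k(\K)$ is the set of initial pairs $\bar x(1)$ of the solutions of \eqref{eq:sys} of length $k+2$, with entries in $\Rmax$. The maximal controlled invariant subsemimodule $\K^*$ is the set of initial pairs of the infinite solutions. If $\phi^{k+1}(\K)=\phi^k(\K)$, then $\phi^k(\K)=\K^*$ \cite{katz}.

\begin{lem}\label{le:real}
If a solution of \eqref{eq:sys} has a real initial pair, there is a real solution with the same length and the same initial pair.
\end{lem}
\begin{proof}
Choose $M\in\R$ with $x(1)-M\le x(2)$ entrywise, and set $y(k)=\max_{0\le j<k}(x(k-j)-jM)$. Then $y$ is real and $\bar y(1)=\bar x(1)$. In $y(k+1)$, the term $j=k$ is dominated by the term $j=k-1$. Hence $\bar y(k)=\max_{0\le j<k}(\bar x(k-j)-jM)$, which belongs to the semimodule $\K$.
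\end{proof}

\subsection{Main results}

\begin{thm}\label{th:main}
Let $\K$ be given by \eqref{eq:K}, with arbitrary $A,B,F,G$. Then:
\begin{enumerate}
\item $\K^*\cap\R^{2n}\neq\emptyset$ if and only if there is an ordered chain;
\item $\K^*\cap\R^{2n}=\emptyset$ and the sequence $\phi^k(\K)\cap\R^{2n}$ does not converge in finitely many steps if and only if there is a chain but no ordered chain;
\item $\phi^k(\K)\cap\R^{2n}=\emptyset$ for some $k\in\N_0$ if and only if there is no chain. For integer data, one can then take $k=O(N^7W^2)$.
\end{enumerate}
For fixed defect $d$, the valid case can be determined in strongly polynomial time $O(pn+N^{d+3}\log N)$. For integer data and any $d$, it can be determined in time polynomial in $N$, $p$ and $W$.
\end{thm}
\begin{proof}
Let $\mathcal R_k=\phi^k(\K)\cap\R^{2n}$. By Lemma~\ref{le:real}, consistency is equivalent to $\K^*\cap\R^{2n}\ne\emptyset$, and weak consistency is equivalent to $\mathcal R_k\neq\emptyset$ for all $k$. Theorem~\ref{th:sol} now gives the equivalences 1 and 3, as well as the running times. If there is no chain, some $\Lambda(I)$ misses $[-\omega,\omega]$, and Lemma~\ref{le:short} bounds $k$.

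For 2, it remains to show that $\mathcal R_k=\mathcal R_{k+1}\neq\emptyset$ implies consistency. By Lemma~\ref{le:real}, each pair in $\mathcal R_k=\mathcal R_{k+1}$ starts a real solution of length $k+3$, whose second pair again lies in $\mathcal R_k$. Repeating this step produces a real infinite solution.
\end{proof}

\begin{rem}
Katz's original formulation uses the dynamics $(A,B)$ and a specification $\{x\in\Rmax^n\mid F_0x\le G_0x\}$ on single states. For $F=[F_0\ \E]$ and $G=[G_0\ \E]$, its $k$-th iterate is the set of initial states of the solutions of \eqref{eq:sys} of length $k+2$. If every row of $A$ has a finite entry, real states have real successors. This replaces Lemma~\ref{le:real}, so Theorem~\ref{th:main} then also holds for that iteration, with $\R^n$ in place of $\R^{2n}$.
\end{rem}

We turn to the setting of \cite{zr}. Let $J$ be the set of indices from which a possibly empty path of $\G(\Pi\oplus R)$ leads to an index $i$ such that column $i$ of $\Pi$ contains $+\infty$. Let $J_0\subseteq J$ consist of those for which $i$ can be chosen with $\Pi_{ii}=+\infty$.

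\begin{thm}\label{th:main2}
Let $\K=\{\bar x\in\Rmax^{2n}\mid\bar x\ge H\bar x\}$, with $H$ as in \eqref{eq:prec}. Then:
\begin{enumerate}
\item $\K^*=\{(x,x')\in\K\mid x'\ge\Pi x',\ x'_j=-\infty\text{ for all }j\in J\}$;
\item the sequence $\phi^k(\K)$ converges in finitely many steps if and only if $J=J_0$;
\item if \eqref{eq:prec} is consistent, the sequence converges within $\kappa_n\le n^2/4+2n^{3/2}$ steps, and for each $n\ge3$ some consistent instance needs at least $n^2/4-n/2-2$ steps.
\end{enumerate}
Generators of $\K^*$, the outcome of the test in 2, and the valid case of Theorem~\ref{th:main} can all be computed with $O(\log n)$ Kleene stars of order at most $3n$, in strongly polynomial time $O(n^3\log n)$.
\end{thm}
\begin{proof}
1. Along an infinite solution, $x(k)\ge\Pi x(k)$ and $x(k+1)\ge Rx(k)$ for all $k$. A finite entry $x_j(k)$ with $j\in J$ would therefore force an entry $+\infty$ at some time. This proves one inclusion.

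For the other, continue $(x(1),x(2))=(x,x')$ by $x(k+1)=\Pi Rx(k)$ for $k\ge2$. No arc of $\G(\Pi\oplus R)$ enters $J$ from outside, and the columns of $\Pi$ outside $J$ contain no $+\infty$. So these vectors lie in $\Rmax^n$, with supports disjoint from $J$. By \eqref{eq:Pi}, for $k\ge2$ we have $x(k)\ge\Pi x(k)\ge Cx(k)$, $x(k+1)\ge Rx(k)$, and $Lx(k+1)=L\Pi Rx(k)\le\Pi x(k)\le x(k)$.

2. First, $j\in J_0$ if and only if a positive circuit of $\G_\infty$ is reachable from $(j,0)$. Indeed, paths of $\G(\Pi\oplus R)$ lift to $\G_\infty$. Conversely, take a path from $(j,0)$ to a lowest node $(i,h)$ of a positive circuit. Then $\Pi_{ii}=+\infty$. Cutting the path at its last visits to levels $0,\dots,h-1$ gives a path from $j$ to $i$ in $\G(\Pi\oplus R)$.

Suppose that $j\in J\setminus J_0$. For any $k$, the supremal weights of the paths from $(j,0)$ within levels $0,\dots,k+1$ are less than $+\infty$. They form a solution of length $k+2$ with $x_j(1)=0$. No infinite solution has $x_j(1)$ finite, so $\phi^k(\K)\ne\K^*$.

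Suppose that $J=J_0$. Take $k\ge\kappa_n$ so large that, for each $j\in J$, levels $0,\dots,k$ contain a positive circuit and a path to it from $(j,0)$. Every $(x,x')\in\phi^k(\K)$ then satisfies $x'_j=-\infty$ for $j\in J$, and $x'\ge\Pi_kx'$. By Lemma~\ref{le:height}, the columns of $\Pi_k$ and $\Pi$ outside $J$ agree, so $\Pi_kx'=\Pi x'$. By 1, $\phi^k(\K)=\K^*$.

3. If \eqref{eq:prec} is consistent, then $J=\emptyset$, and the last argument applies with $k=\kappa_n$. The lower bound is Example~\ref{ex:lower}.

Finally, Lemma~\ref{le:fast} provides $\Pi$ and the valid case, and graph searches provide $J$ and $J_0$. Obtain $\hat H$ from $H$ by replacing the lower right block with $\Pi$, and setting the diagonal entries of that block indexed by $J$ to $+\infty$. By 1, $\K^*=\{\bar x\in\Rmax^{2n}\mid\bar x=\hat H^*\bar x\}$. The columns of $\hat H^*$ without $+\infty$ belong to this set. They generate it, since $\bar x_j=-\infty$ whenever column $j$ contains $+\infty$.
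\end{proof}

\begin{rem}
For $L=R=\E$ and $C^*\in\Rmax^{n\times n}$, the star matrix generating $\K^*$ has diagonal blocks $C^*$. So the number of stars used to compute this matrix is optimal up to a factor $O(\log n)$.
\end{rem}

\begin{rem}
In \cite{zr}, $\K^*$ is described as the image of the matrix of supremal path weights between the nodes at levels $0$ and $1$ of $\G_\infty$. For inconsistent instances, the condition on $J$ must be added. Take $n=3$, with $R_{21}=R_{32}=0$ and $C_{33}=1$ as the only finite entries. Then $\K^*$ contains only the vector with all entries $-\infty$, although the first column of that matrix has finite entries and no $+\infty$.
\end{rem}

\section{Examples}\label{se:5}

\begin{exmp}\label{ex:lower}
We adapt a standard construction for one-counter systems, see \cite[Example 2.5]{chist}. Let $n\ge3$ and $r=\lfloor(n-1)/2\rfloor$. Use $2r+1\le n$ distinct indices $a_i$, with $i$ modulo $r$, and $b_i$, with $i$ modulo $r+1$. The arcs of $\G_\infty$, all of weight $0$, are
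\[
(a_i,h)\to(a_{i+1},h+1),\qquad(b_{i+1},h+1)\to(b_i,h),\qquad(a_{r-1},h)\to(b_r,h).
\]
The trajectory with all entries $0$ shows consistency. Excursions from $(a_0,0)$ to $(b_0,0)$ exist, so $x_{b_0}(1)\ge x_{a_0}(1)$ on $\K^*$. Their heights are congruent to $-1$ modulo both $r$ and $r+1$, hence at least $r(r+1)-1$.

For $k<r(r+1)-2$, assign $1$ to the nodes reachable from $(a_0,0)$ within levels $0,\dots,k+1$, and $0$ to the other nodes of these levels. This is a solution of length $k+2$ with $x_{b_0}(1)<x_{a_0}(1)$. Convergence therefore needs at least $r(r+1)-2\ge n^2/4-n/2-2$ steps.
\end{exmp}

\begin{exmp}
Let $x_1,x_2,x_3$ be free, directly actuated components, with precedence constraints fixing their increments to $0$, $2$ and $4$. Add a component without input and one precedence constraint:
\[
x_4(k+1)=\max\{x_1(k),x_3(k)\},\qquad x_4(k+1)\ge x_2(k).
\]
Here $d=1$, and a solution is determined by its initial pair. For an integer $t\ge2$, consider
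\[
x_1(k)=0,\qquad x_2(k)=2(k-t)+\varepsilon,\qquad x_3(k)=4(k-t),\qquad x_4(1)=0.
\]
For $\varepsilon=0$ this is an infinite solution, so case 1 of Theorem~\ref{th:main} holds. For $\varepsilon=1$ the constraint fails exactly at $k=t$, so the initial pair lies in $\phi^{t-2}(\K)\setminus\phi^{t-1}(\K)$. A single unactuated component thus destroys finite convergence, although consistency can still be decided by testing two selections. If the increment of $x_2$ is changed to $5$, both selections are weakly consistent and neither is consistent, and case 2 holds.
\end{exmp}

\section{Conclusions}\label{se:6}

Deciding whether $\K^*$ contains a real pair of consecutive states, and whether Katz's algorithm excludes all such pairs in finitely many steps, requires neither full actuation nor precedence constraints. It takes pseudo-polynomial time for integer data and strongly polynomial time for fixed defect. Under both assumptions, all of $\K^*$ can be computed at nearly the cost of one Kleene star. For positive defect, our results give no description of all of $\K^*$ and no test for finite convergence in the consistent case. We leave the complexity of these two tasks for fixed defect to future work.

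\end{document}
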